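# A SHORT DERIVATION OF THE WEYR FORM OF CONSTRAINT PRECONDITIONED SYMMETRIC SADDLE POINT MATRICES

Claude

*Autonomous unpublished manuscript*

**Abstract.** A constraint preconditioner replaces the leading block $A$ of a saddle point matrix, here by the identity, and keeps the other blocks $B^\top$, $B$ and $-C$. Sesana and Simoncini determined the Weyr canonical form of the preconditioned matrix, with an explicit transformation matrix. We give a short proof of their theorem under their hypotheses: $C$ is positive semidefinite, $H=BB^\top+C$ and $A-I$ are nonsingular, and $(A-I)(I-B^\top H^{-1}B)$ is diagonalizable. The transformation matrix is the product of the preconditioner and a column-permuted block triangular matrix, and both the decomposition and the nonsingularity follow from this factorization. The same approach counts the Jordan blocks of the unit eigenvalue when $H$ is replaced by a positive definite approximation.

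**Key words.** saddle point matrices, constraint preconditioning, Weyr canonical form, Jordan blocks.

**AMS subject classifications.** 65F10, 65F08, 15A21

## 1. Introduction

Constrained optimization and mixed finite element methods lead to linear systems with coefficient matrix

$$
\mathcal A=\begin{bmatrix}A&B^\top\\ B&-C\end{bmatrix},\qquad A\in\mathbb R^{n\times n},\quad B\in\mathbb R^{m\times n},\quad C\in\mathbb R^{m\times m};
$$

see [2] for a survey. Throughout the paper $A$ is symmetric, $C$ is symmetric positive semidefinite, and the matrices

$$
D=A-I_n,\qquad H=BB^\top+C
$$

are nonsingular. In particular, $H$ is positive definite. This is the setting of [11], except that we do not need $A$ to be positive definite. The *exact* constraint preconditioner is

$$
\mathcal P_{\rm ex}=\begin{bmatrix}I_n&B^\top\\ B&-C\end{bmatrix}.
$$

It is nonsingular because the Schur complement of its leading block is $-H$. An *inexact* preconditioner is obtained by replacing $H$ with an approximation that is cheaper to invert.

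The spectrum of the preconditioned matrix has been studied extensively. For $C=0$, the block triangular form of $\mathcal A\mathcal P_{\rm ex}^{-1}$ is used in [8], [9], [10]. Keller, Gould and Wathen [6] described eigenvalues and eigenvectors, and Loghin [7] refined their results. Dollar [3] and Dollar et al. [4] treated nonzero $C$. Eigenvalue bounds for the inexact case can be found in [1], [9].

The main theorem of Sesana and Simoncini [11] gives the complete Weyr decomposition of $\mathcal A\mathcal P_{\rm ex}^{-1}$. It appears there as Theorem 2.2 for $C=0$ and as Theorem 5.2 in general. Their proof, the only one known to us, reduces the pencil $(\mathcal A,\mathcal P_{\rm ex})$ to an auxiliary matrix by a block congruence and a scaling. It then decomposes the auxiliary matrix, proves the transformation nonsingular by constructing its inverse from left eigenvectors, and returns to the original variables. The inverse is supplied for $C=0$, while the general verification is left to the reader.

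In this paper we prove the full theorem, with the same transformation matrix, without reducing the pencil, introducing left eigenvectors, or inverting any block matrix. Set

$$
\widehat B=H^{-\frac12}B,\qquad S=I_n-\widehat B^\top\widehat B=I_n-B^\top H^{-1}B .
$$

We start from the two identities

$$
\mathcal A-\mathcal P_{\rm ex}=\begin{bmatrix}D&0\\0&0\end{bmatrix},
\qquad
\mathcal P_{\rm ex}\begin{bmatrix}S\\ H^{-1}B\end{bmatrix}=\begin{bmatrix}I_n\\0\end{bmatrix}.
\tag{1.1}
$$

The second holds because $BS-CH^{-1}B=B-(BB^\top+C)H^{-1}B=0$. Both are familiar. They underlie the triangular form in [8], [9], [10], and the first shows that every nonzero vector with zero upper block is an eigenvector of $\mathcal P_{\rm ex}^{-1}\mathcal A$, as noted in [6], [3]. Our contribution is to factor the transformation matrix of [11] as $\mathcal X=\mathcal P_{\rm ex}\mathcal V$, where $\mathcal V$ is block triangular up to the order of its columns. Then

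$$
(\mathcal A\mathcal P_{\rm ex}^{-1}-I)\mathcal X=(\mathcal A-\mathcal P_{\rm ex})\mathcal V ,
$$

so checking the decomposition amounts to multiplying the first block row of $\mathcal V$ by $D$.

Section 2 shows the argument for $C=0$. Section 3 proves the general theorem and does not depend on Section 2. Section 4 treats the unit eigenvalue in the inexact case. We do not revisit the first order perturbation estimates of [11].

We write $[X;Y]$ for the matrix with $X$ stacked above $Y$, and $C\ge0$ for a positive semidefinite matrix. Blocks of size zero are omitted. Eigenvalue decompositions of nonsymmetric matrices are taken over $\mathbb C$. The Weyr form is a reordering of the Jordan form [12]. We only need the fact that it collects $\ell$ Jordan blocks of size two for the unit eigenvalue into $\begin{bmatrix}I_\ell&I_\ell\\0&I_\ell\end{bmatrix}$.

## 2. Case $C=0$. The exact preconditioner

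For $C=0$ we have $\widehat B\widehat B^\top=I_m$. Hence $S\widehat B^\top=0$, and $DS$ has rank $n-m$.

**Theorem 2.1** ([11, Theorem 2.2]). *Let $C=0$. Assume that $DS\widehat X=\widehat X\Theta$, where $\widehat X$ has $n-m$ linearly independent columns and $\Theta$ is diagonal and nonsingular. Then*

$$
\mathcal A\mathcal P_{\rm ex}^{-1}\mathcal X=\mathcal X\begin{bmatrix}I_{n-m}+\Theta&&\\&I_m&I_m\\&&I_m\end{bmatrix},
\qquad
\mathcal X=\left[\begin{array}{c|c|c}\widehat X&\widehat B^\top&D^{-1}\widehat B^\top\\0&0&BD^{-1}\widehat B^\top\end{array}\right],
$$

*and $\mathcal X$ is nonsingular.*

*Proof.* Let

$$
\mathcal V=\left[\begin{array}{c|c|c}S\widehat X&0&D^{-1}\widehat B^\top\\H^{-1}B\widehat X&H^{-\frac12}&0\end{array}\right].
$$

By (1.1),

$$
\mathcal P_{\rm ex}\mathcal V=\mathcal X,\qquad
(\mathcal A-\mathcal P_{\rm ex})\mathcal V=\left[\begin{array}{c|c|c}\widehat X\Theta&0&\widehat B^\top\\0&0&0\end{array}\right],
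$$

which gives the decomposition. If $\mathcal V[c_1;c_2;c_3]=0$, then the second equality gives $\widehat X\Theta c_1+\widehat B^\top c_3=0$. Multiplying by $DS$ yields $\widehat X\Theta^2c_1=0$. Thus $c_1=0$, then $c_3=0$, and finally $H^{-\frac12}c_2=0$. Hence $\mathcal V$ and $\mathcal X$ are nonsingular. □

The nonsingularity of $M=BD^{-1}B^\top$, which the proof in [11] takes as an assumption, is now a consequence. Indeed, $\mathcal X$ is block upper triangular with diagonal blocks $W=[\widehat X,\widehat B^\top]$ and $MH^{-\frac12}$. The inverse needed in perturbation estimates is therefore

$$
\mathcal X^{-1}=\begin{bmatrix}W^{-1}&-W^{-1}D^{-1}B^\top M^{-1}\\0&H^{\frac12}M^{-1}\end{bmatrix}.
$$

The hypothesis on $\widehat X$ is implicit in the block sizes of [11, Theorem 2.2]. It cannot be dropped, even for positive definite $A$.

**Example 2.2.** Let $A=\begin{bmatrix}1&1/2\\1/2&1\end{bmatrix}$, $B=[0,\,1]$ and $C=0$. Then $D$ and $H$ are nonsingular, but

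$$
DS=\frac12\begin{bmatrix}0&0\\1&0\end{bmatrix},\qquad
\mathcal A\mathcal P_{\rm ex}^{-1}-I=\frac12\begin{bmatrix}0&0&1\\1&0&0\\0&0&0\end{bmatrix}.
$$

The preconditioned matrix has a single Jordan block, of size three.

## 3. Case $C\ge0$. The exact preconditioner

We now allow a nonzero (2,2) block and a rank deficient $B$. Let $[Y_*,Y_1,Y_0]$ be a basis of eigenvectors of the symmetric matrix $\widehat B\widehat B^\top$. The $\ell_1$ columns of $Y_1$ belong to the eigenvalue one, the $\ell_0$ columns of $Y_0$ to the eigenvalue zero, and the $\ell_*$ columns of $Y_*$ to the other eigenvalues.

Since $\widehat B^\top\widehat B$ and $\widehat B\widehat B^\top$ have the same nonzero eigenvalues with multiplicities, $DS$ has rank $n-\ell_1$. The hypothesis of the next theorem thus says exactly that $DS$ is diagonalizable, as assumed in [11, Section 5]. It holds whenever $\pm D$ is positive definite, because $DS$ is then similar to the symmetric matrix $\pm(\pm D)^{\frac12}S(\pm D)^{\frac12}$.

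**Theorem 3.1** ([11, Theorem 5.2]). *Let $C\ge0$, with $D$ and $H$ nonsingular. Assume that $DS\widehat X=\widehat X\Theta$, where $\widehat X$ has $n-\ell_1$ linearly independent columns and $\Theta$ is diagonal and nonsingular. Then*

$$
\mathcal A\mathcal P_{\rm ex}^{-1}\mathcal X=\mathcal X
\begin{bmatrix}I_{n-\ell_1}+\Theta&&&&\\&I_{\ell_*}&&&\\&&I_{\ell_1}&I_{\ell_1}&\\&&&I_{\ell_1}&\\&&&&I_{\ell_0}\end{bmatrix},
\tag{3.1}
$$

*where*

$$
\mathcal X=\left[\begin{array}{c|c|c|c|c}
\widehat X&\widehat B^\top Y_*&\widehat B^\top Y_1&D^{-1}\widehat B^\top Y_1&0\\
0&-CH^{-\frac12}Y_*&0&BD^{-1}\widehat B^\top Y_1&-H^{\frac12}Y_0
\end{array}\right]
$$

*is nonsingular.*

*Proof.* Put $U=\widehat B^\top Y_1$ and $[Z_*,Z_1,Z_0]=H^{-\frac12}[Y_*,Y_1,Y_0]$, and define the square matrix

$$
\mathcal V=\left[\begin{array}{c|c|c|c|c}
S\widehat X&0&0&D^{-1}U&0\\
H^{-1}B\widehat X&Z_*&Z_1&0&Z_0
\end{array}\right].
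$$

From $C=H-BB^\top$ we get $CH^{-\frac12}=H^{\frac12}(I-\widehat B\widehat B^\top)$, so $CZ_1=0$ and $CZ_0=H^{\frac12}Y_0$. Also, $\widehat B\widehat B^\top Y_0=0$ implies $B^\top Z_0=\widehat B^\top Y_0=0$. With (1.1) we obtain

$$
\mathcal P_{\rm ex}\mathcal V=\mathcal X,\qquad
(\mathcal A-\mathcal P_{\rm ex})\mathcal V=
\left[\begin{array}{c|c|c|c|c}\widehat X\Theta&0&0&U&0\\0&0&0&0&0\end{array}\right].
\tag{3.2}
$$

The last matrix is therefore $(\mathcal A\mathcal P_{\rm ex}^{-1}-I)\mathcal X$. Since $[\widehat X;0]$ and $[U;0]$ are the first and third block columns of $\mathcal X$, this proves (3.1).

Now let $\mathcal V[c_1;\dots;c_5]=0$. By (3.2),

$$
\widehat X\Theta c_1+Uc_4=0 .
$$

As $\widehat BU=Y_1$, the matrix $U$ has full column rank and $SU=0$. Multiplying the last display by $DS$ gives $\widehat X\Theta^2c_1=0$. Thus $c_1=0$, and then $c_4=0$. The second block row of $\mathcal V$ now gives $[Z_*,Z_1,Z_0][c_2;c_3;c_5]=0$, so $c_2,c_3,c_5$ vanish too. Hence $\mathcal V$ and $\mathcal X=\mathcal P_{\rm ex}\mathcal V$ are nonsingular. □

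Theorem 2.1 is the special case $C=0$, $Y_1=I_m$. Neither proof uses the symmetry of $A$ or the fact that $\Theta$ is diagonal.

The factorization also explains the form of $\mathcal X$. Its second, third and fifth block columns together equal $[B^\top;-C][Z_*,Z_1,Z_0]$. They are just the block column shared by $\mathcal A$ and $\mathcal P_{\rm ex}$, written in another basis.

Finally, the hypothesis on $DS$ is necessary. By (1.1), the matrix $\mathcal N=\mathcal A\mathcal P_{\rm ex}^{-1}-I$ has range $\mathbb C^n\times\{0\}$, on which it acts by $\mathcal N[x;0]=[DSx;0]$. If $\mathcal A\mathcal P_{\rm ex}^{-1}$ is similar to a matrix of the form in (3.1) with $\Theta$ diagonal, then the range of $\mathcal N$ is spanned by eigenvectors of $\mathcal N$. Hence $DS$ is diagonalizable. The relation between the Jordan structures of $\mathcal N$ and $DS$ is an instance of that between products $FG$ and $GF$ studied by Flanders [5], whose theorem we have not needed.

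## 4. Case $C\ge0$. The inexact preconditioner

Let $H_{\rm inex}$ be symmetric positive definite, and put $E=H-H_{\rm inex}$. The preconditioner with Schur complement $-H_{\rm inex}$ is

$$
\mathcal P_{\rm inex}=\begin{bmatrix}I_n&B^\top\\B&E-C\end{bmatrix},
\qquad\text{so that}\qquad
\mathcal A-\mathcal P_{\rm inex}=\begin{bmatrix}D&0\\0&-E\end{bmatrix}.
\tag{4.1}
$$

Block elimination gives

$$
\mathcal P_{\rm ex}^{-1}=\begin{bmatrix}I_n&0\\0&0\end{bmatrix}-\begin{bmatrix}B^\top\\-I_m\end{bmatrix}H^{-1}[B,\,-I_m],
$$

and the same formula holds for $\mathcal P_{\rm inex}^{-1}$ with $H_{\rm inex}$ in place of $H$. Subtracting, and using $H_{\rm inex}^{-1}-H^{-1}=H^{-1}EH_{\rm inex}^{-1}$, we recover [11, Theorem 3.1]:

$$
\mathcal A\mathcal P_{\rm inex}^{-1}=\mathcal A\mathcal P_{\rm ex}^{-1}-\mathcal A\begin{bmatrix}B^\top\\-I_m\end{bmatrix}H^{-1}EH_{\rm inex}^{-1}[B,\,-I_m].
$$

In [11], this formula and the Weyr basis are used to find the unit eigenvalues that survive the perturbation, for $C=0$ and in some cases with $C\neq0$. The difference in (4.1) gives a count for every $C\ge0$ directly, with no diagonalizability assumption.

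**Theorem 4.1.** *Let $C\ge0$, with $D$ symmetric and nonsingular and $H$, $H_{\rm inex}$ positive definite. Set*

$$
k=\dim\operatorname{Null}(E),\qquad r=\dim\big(\operatorname{Null}(E)\cap\operatorname{Null}(C)\big).
$$

*Then $\mathcal A\mathcal P_{\rm inex}^{-1}$ has exactly $k$ Jordan blocks for the eigenvalue one, and exactly $r$ of them have size at least two. The algebraic multiplicity is thus at least $k+r$. It equals $k+r$ if $D$ is definite.*

*Proof.* Let $\mathcal N=(\mathcal A-\mathcal P_{\rm inex})\mathcal P_{\rm inex}^{-1}$. This matrix is real, so we may work with real vectors. By (4.1),

$$
\operatorname{Null}(\mathcal N)=\{\mathcal P_{\rm inex}[0;z]:Ez=0\},\qquad
\operatorname{Range}(\mathcal N)=\{[x;y]:y\perp\operatorname{Null}(E)\}.
$$

The first space has dimension $k$, which is the number of blocks. Its element $\mathcal P_{\rm inex}[0;z]=[B^\top z;-Cz]$ lies in the second space if and only if $Cz\perp\operatorname{Null}(E)$. This condition forces $z^\top Cz=0$, so it is equivalent to $Cz=0$. The intersection of the two spaces therefore has dimension $r$, which is the number of blocks of size at least two.

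Suppose that some block has size at least three. Then $\mathcal Np=[B^\top z;0]$ for some $p\in\operatorname{Range}(\mathcal N)$ and some $z\ne0$ with $Ez=Cz=0$. By (4.1), $p=\mathcal P_{\rm inex}[D^{-1}B^\top z;w]$ with $Ew=0$. The lower block of $p$ is orthogonal to $z$, so

$$
0=z^\top(BD^{-1}B^\top z-Cw)=(B^\top z)^\top D^{-1}(B^\top z).
$$

Since $BB^\top z=Hz\neq0$, we have $B^\top z\ne0$, and $D$ is not definite. □

For $C=0$ we have $r=k$, and we obtain the $2k$ unit eigenvalues with geometric multiplicity $k$ of [11, Theorem 3.3]. When $D$ is indefinite, $2k$ is in general only a lower bound: Example 2.2 with $E=0$ has $k=1$ and algebraic multiplicity three.

## 5. Conclusions

The Weyr decomposition of Sesana and Simoncini follows, under their hypotheses and for both zero and nonzero (2,2) block, from the two products in (3.2). The second product also shows that the transformation matrix is nonsingular, so its inverse does not have to be constructed. In the inexact case the difference between the matrix and the preconditioner is still block diagonal, and this determines the number of Jordan blocks of the unit eigenvalue.
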